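\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\Ent}{{\rm Ent}}
\newcommand{\Inf}{{\rm I}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{{\bf p}}
\newcommand{\br}{{\bf r}}

\begin{document}

\title{A Sharp Transfer of the Entropy/Influence Inequality\\
to Product Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keller, Mossel and Schlank showed that if the entropy/influence conjecture
holds with constant $C$, then every Boolean function satisfies
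$\Ent_p(f)\le 6Cp\log(1/p)\Inf_p(f)$ for $p\le 1/2$. We improve the
conclusion to $\Ent_p(f)\le 4p(1-p)(\log(1/p)+C+4)\Inf_p(f)$. The main term
no longer involves $C$, and it is asymptotically exact for every function as
$p\to0$. Moreover, the hypothesis is needed only for the restrictions of
$f$. Under the same hypothesis we prove the stronger inequality FEI$^+$ of
O'Donnell and Tan for all product measures, so their conjecture is
equivalent to the original one. It follows unconditionally that both
conjectures hold for read-once formulas over arbitrary weighted threshold
gates and symmetric gates.
\end{abstract}

\section{Introduction}

\begin{definition}
For $\bp=(p_1,\ldots,p_n)\in(0,1)^n$, let $\mu_\bp$ be the product measure
on $\{0,1\}^n$ with $\Pr[x_i=1]=p_i$. For $S\subset[n]=\{1,\ldots,n\}$, put
\[
u_S(x)=\prod_{i\in S}\frac{p_i-x_i}{\sqrt{p_i(1-p_i)}},\qquad
\sigma_i^2=4p_i(1-p_i),\qquad \sigma_S=\prod_{i\in S}\sigma_i .
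\]
The Fourier-Walsh coefficients of $f:\{0,1\}^n\to\mathbb{R}$ are its
coordinates $\hat f(S)=\E_{\mu_\bp}[fu_S]$ in the orthonormal basis
$\{u_S\}$.
\end{definition}

We write $p$ for $\bp$ when all the biases equal $p$, and call $f$
\emph{Boolean} if its values lie in $\{-1,1\}$. Logarithms are to base $2$.
We use the abbreviations $\eta(t)=t\log(1/t)$, with $\eta(0)=0$, and
$\omega(t)=\eta(t^2)$.

\begin{definition}
The spectral entropy of $f:\{0,1\}^n\to[-1,1]$ under $\mu_\bp$ is
\[
\Ent_\bp(f)=\sum_{S\subset[n]}\eta\big(\hat f(S)^2\big).
\]
\end{definition}

\begin{definition}
Let $D_if=(f|_{x_i=0}-f|_{x_i=1})/2$ and $D_S=\prod_{i\in S}D_i$. The
influence of coordinate $i$ is $\Inf_i^\bp(f)=\E_{\mu_\bp}[(D_if)^2]$, and
the total influence is $\Inf_\bp(f)=\sum_i\Inf_i^\bp(f)$.
\end{definition}

For Boolean $f$, the number $\Inf_i^\bp(f)$ is the probability that flipping
$x_i$ changes the value of $f$. The identity $D_iu_{\{i\}}=1/\sigma_i$ gives
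the following standard formulas.

\begin{observation}\label{Obs}
We have $\hat f(S)=\sigma_S\E[D_Sf]$ and
$\sum_{S\ni i}\hat f(S)^2=\sigma_i^2\Inf_i^\bp(f)$. Hence the mean level of
$f$ is
\[
L(f):=\sum_S|S|\hat f(S)^2=\sum_i\sigma_i^2\Inf_i^\bp(f),
\]
and its reduced entropy is
\begin{equation}\label{Eq:R}
R(f):=\Ent_\bp(f)-\sum_i\sigma_i^2\Inf_i^\bp(f)\log\frac1{\sigma_i^2}
=\sum_S\sigma_S^2\,\omega(\E[D_Sf]).
\end{equation}
If $|f|\le1$ then $|D_Sf|\le1$, so every term of the last sum is
nonnegative.
\end{observation}

The entropy/influence conjecture~\cite{FK} concerns the uniform measure.

\begin{conjecture}[Friedgut and Kalai]\label{Conj:FEI}
For some universal constant $C$, all Boolean functions satisfy
$\Ent_{1/2}(f)\le C\cdot\Inf_{1/2}(f)$.
\end{conjecture}

The conjecture is open, and we do not settle it here. General bounds with a
logarithmic loss were obtained by Kelman, Kindler, Lifshitz, Minzer and
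Safra~\cite{KKLMS} and by Han~\cite{Han}. The classes for which it has been
verified include symmetric functions~\cite{OWZ}, decision trees of bounded
read~\cite{WWW}, read-once formulas of bounded fan-in~\cite{OT} and, in a
recent preprint of Shmalo~\cite{Shmalo}, halfspaces. O'Donnell and
Tan~\cite{OT} showed that $C$ cannot be smaller than $6.278$.

A \emph{restriction} of $f$ is a function obtained by fixing some of the
coordinates, possibly none. For Boolean $f$, let $C(f)$ be the least $C\ge0$
such that
\[
\Ent_{1/2}(v)\le C\cdot\Inf_{1/2}(v)\qquad\mbox{for every restriction $v$
of $f$.}
\]
Conjecture~\ref{Conj:FEI} says that $C(f)$ is bounded. We show that this one
parameter controls the spectral entropy of $f$ under all product measures,
in two senses.

\medskip

\noindent\textbf{The sharp inequality for a biased measure.} Keller, Mossel
and Schlank~\cite{KMS} proved that Conjecture~\ref{Conj:FEI} with constant
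$C$ implies
\begin{equation}\label{Eq:KMS}
\Ent_p(f)\le 6C\cdot p\lfloor\log(1/p)\rfloor\cdot\Inf_p(f)
\qquad(0<p\le1/2).
\end{equation}
They also showed that the order $p\log(1/p)$ is attained by the graph
property of containing a clique. Their proof encodes each biased bit by
several uniform bits, as in~\cite{BKKKL}. The encoding itself contributes
the factor $\log(1/p)$ to the influence, and this factor is then multiplied
by $C$. The encoding also destroys properties such as being symmetric or
being a halfspace. Our first result avoids both losses.

\begin{theorem}\label{Thm:Main}
For every nonconstant Boolean function $f$ and every $0<p\le1/2$,
\[
\log\frac1p-2\;\le\;\frac{\Ent_p(f)}{4p(1-p)\Inf_p(f)}\;\le\;
\log\frac1p+C(f)+4 .
\]
\end{theorem}

The lower bound is immediate from Observation~\ref{Obs}; the new part is the
upper bound. Under Conjecture~\ref{Conj:FEI}, it replaces~(\ref{Eq:KMS}) by
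the asymptotic identity
\[
\Ent_p(f)=(4+o(1))\,p\log(1/p)\,\Inf_p(f)\qquad(p\to0),
\]
uniformly in $n$ and $f$. The additive term $C(f)$ cannot be improved in the
worst case by more than a constant factor
(Proposition~\ref{Prop:Tight}).

\medskip

\noindent\textbf{The FEI$^+$ conjecture.} In order to handle compositions of
functions, O'Donnell and Tan~\cite{OT} proposed a strengthening of
Conjecture~\ref{Conj:FEI}. It allows arbitrary biases, permits no dependence
of the constant on them, and subtracts the variance from the right hand
side.

\begin{conjecture}[O'Donnell and Tan]\label{Conj:Plus}
For some universal constant $c$, every Boolean $f$ satisfies, under every
product measure $\mu_\bp$,
\begin{equation}\label{Eq:Plus}
\sum_{S\ne\emptyset}\hat f(S)^2\log\frac{\sigma_S^2}{\hat f(S)^2}
\le c\,\big(L(f)-\Var(f)\big).
\end{equation}
\end{conjecture}

They showed that this implies Conjecture~\ref{Conj:FEI}, and
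proved~(\ref{Eq:Plus}) with $c=2^{O(k)}$ for functions of $k$ variables.
Shmalo~\cite[Theorem~D]{Shmalo} proved it with a universal constant for
unweighted threshold functions, and for read-once formulas over these and
parity gates. We show that~(\ref{Eq:Plus}) always follows from the uniform
inequality.

\begin{theorem}\label{Thm:Plus}
There is a universal constant $K$ such that every Boolean function $f$
satisfies~(\ref{Eq:Plus}) under every product measure, with $c=K(C(f)+1)$.
In particular, Conjectures~\ref{Conj:FEI} and~\ref{Conj:Plus} are
equivalent.
\end{theorem}

Since the two theorems involve only restrictions of $f$, they have
unconditional consequences. These include new cases of the original
conjecture.

\begin{corollary}\label{Cor}
\begin{enumerate}
\item Every halfspace satisfies
$\Ent_p(f)\le4p(1-p)(\log(1/p)+13)\Inf_p(f)$ for all $0<p\le1/2$.
\item Under every product measure, inequality~(\ref{Eq:Plus}) holds with
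$c=O(1)$ for all halfspaces and all symmetric functions, and with
$c=O(\log k)$ for all Boolean functions of at most $k$ variables, $k\ge2$.
\item Let $f$ be computed by a read-once formula of any depth, each of whose
gates is a halfspace, a symmetric function, or a function of at most $k$
variables. Then~(\ref{Eq:Plus}) holds with $c=O(\log k)$ under every product
measure, and $\Ent_{1/2}(f)\le O(\log k)\cdot\Inf_{1/2}(f)$.
\end{enumerate}
\end{corollary}

In Section~\ref{sec:biased} we bound the biased entropy of a function by the
uniform entropy of its random restrictions, deduce Theorem~\ref{Thm:Main},
and discuss tightness. Theorem~\ref{Thm:Plus} and Corollary~\ref{Cor} are
proved in Section~\ref{sec:plus}. Section~\ref{sec:remarks} contains a
converse to the restriction inequality and an open question.

\section{Spectral Entropy under a Product Measure on the Discrete Cube}
\label{sec:biased}

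Replacing $x_i$ by $1-x_i$ and $p_i$ by $1-p_i$ changes neither the squared
Fourier coefficients, nor the influences, nor $C(f)$. We therefore assume
from now on that $p_i\le1/2$ for all $i$. For $J\subset[n]$ with indicator
vector $z$, let
\[
f_J(y)=f(z_1y_1,\ldots,z_ny_n).
\]
This is the restriction that fixes the coordinates outside $J$ to $0$. We
keep these coordinates as dummy variables, which affects neither the entropy
nor the total influence.

\begin{theorem}\label{Thm:Restriction}
Let $f:\{0,1\}^n\to[-1,1]$ and $p_*=\min_ip_i$. Let $J$ contain each $i$
independently with probability $2p_i$. Then
\begin{equation}\label{Eq:Restriction}
\frac{\Ent_\bp(f)}{1-p_*}\le2\,\E_J\Ent_{1/2}(f_J)
+4\sum_{i=1}^np_i\Big(\log\frac1{p_i}+4\Big)\Inf_i^\bp(f).
\end{equation}
Consequently,
\begin{equation}\label{Eq:Reduced}
R(f)\le2\,\E_J\Ent_{1/2}(f_J)+10L(f).
\end{equation}
\end{theorem}

Writing a biased measure as a mixture of less biased measures on subcubes is
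a familiar device (see, e.g.,~\cite{DFH}), and random restrictions were
applied to spectral entropy in~\cite{KKLMS,Han}. We combine them with two
classical inequalities. The first is a form of Shearer's
inequality~\cite{CGFS}, in which $H$ denotes Shannon entropy.

\begin{lemma}[Shearer]\label{Lem:Shearer}
Let $\mathcal S$ and $B$ be independent random subsets of $[n]$, with
$\Pr[i\in B]\ge\theta$ for all $i$. Then
$H(\mathcal S\cap B)\ge\theta H(\mathcal S)$.
\end{lemma}

\begin{proof}
Let $X_i=1_{\{i\in\mathcal S\}}$. By the chain rule, and since conditioning
does not increase entropy,
\[
H(\mathcal S\cap B)\ge H(\mathcal S\cap B\mid B)\ge
\E_B\sum_{i\in B}H(X_i\mid X_1,\ldots,X_{i-1})\ge\theta H(\mathcal S).
\qedhere
\]
\end{proof}

The second is the logarithmic Sobolev inequality for biased bits with its
optimal constant. The case of one bit is~\cite[Theorem~A.2]{DSC}, and the
general case follows by subadditivity of entropy~\cite[Chapter~4]{BLM}.

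\begin{lemma}[Diaconis and Saloff-Coste]\label{Lem:LSI}
Let $z_1,\ldots,z_n$ be independent bits with $\Pr[z_i=1]=s_i\in(0,1]$, and
let $\Var_i$ denote the variance with respect to $z_i$ alone. Every real
function $\varphi(z)$ satisfies
\[
\eta(\E\varphi^2)-\E\,\eta(\varphi^2)\le
\sum_{i:\,s_i<1}\kappa(s_i)\,\E\Var_i(\varphi),
\qquad\kappa(s)=\frac1{1-2s}\log\frac{1-s}s,
\]
where $\kappa(1/2)=2\log e$.
\end{lemma}

Put $\Lambda(s)=(1-s)\kappa(s)$ for $0<s<1$, and $\Lambda(1)=0$. The next
lemma bounds the cost of raising the biases from $\bp$ to $\br$.

\begin{lemma}\label{Lem:Step}
Let $p_i\le r_i\le1/2$ for all $i$, and set
\[
s_i=\frac{p_i}{r_i},\qquad\theta_i=\frac{1-r_i}{1-p_i},\qquad
\theta=\min_i\theta_i .
\]
Let $J$ contain each $i$ independently with probability $s_i$. Then for
every $f:\{0,1\}^n\to[-1,1]$,
\begin{align}
\E_J\big[r_i\Inf_i^\br(f_J)\big]&=p_i\Inf_i^\bp(f),\label{Eq:StepInf}\\
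\theta\,\Ent_\bp(f)&\le\E_J\Ent_\br(f_J)
+4\sum_i\Lambda(s_i)\,p_i\Inf_i^\bp(f).\label{Eq:StepEnt}
\end{align}
\end{lemma}

\begin{proof}
Let $z$ be the indicator vector of $J$, and let $y\sim\mu_\br$ be
independent of it. The coordinatewise product $zy$ has law $\mu_\bp$. We
have $D_if_J(y)=z_i\cdot(D_if)(zy)$, and the second factor does not depend
on $z_i$. This gives~(\ref{Eq:StepInf}).

To prove~(\ref{Eq:StepEnt}), write
\[
\frac{p_i-z_iy_i}{\sqrt{p_i(1-p_i)}}
=a_i+b_i\,\frac{r_i-y_i}{\sqrt{r_i(1-r_i)}},
\]
where
\[
a_i=\frac{p_i-r_iz_i}{\sqrt{p_i(1-p_i)}},\qquad
b_i=z_i\sqrt{\frac{r_i(1-r_i)}{p_i(1-p_i)}} .
\]
These functions of $z_i$ satisfy
\[
\E a_i=0,\qquad\E a_i^2=1-\theta_i,\qquad\E b_i^2=\theta_i,\qquad
\Var(b_i)=\theta_i(1-s_i).
\]
Throughout the proof, $\hat f$ refers to $\mu_\bp$. The Fourier coefficient
of $f_J$ at $T$ with respect to $\mu_\br$ is
\begin{equation}\label{Eq:Phi}
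\varphi_T(z)=\sum_{S\supset T}\hat f(S)\prod_{i\in T}b_i
\prod_{i\in S\setminus T}a_i .
\end{equation}
For fixed $T$ the summands are orthogonal, because $\E a_i=0$. Hence
\[
\E\varphi_T^2=\sum_{S\supset T}\hat f(S)^2\prod_{i\in T}\theta_i
\prod_{i\in S\setminus T}(1-\theta_i).
\]

Let $N=\sum_S\hat f(S)^2\le1$. We may assume that $N>0$. Let $\mathcal S$
have law $\hat f(S)^2/N$, and let $B$, independent of $\mathcal S$, contain
each $i$ independently with probability $\theta_i$. The last formula says
that $\E\varphi_T^2=N\Pr[\mathcal S\cap B=T]$. Since $\eta(N)\ge0$ and
$\theta\le1$, Lemma~\ref{Lem:Shearer} yields
\begin{equation}\label{Eq:Thin}
\sum_T\eta(\E\varphi_T^2)=NH(\mathcal S\cap B)+\eta(N)
\ge\theta\big(NH(\mathcal S)+\eta(N)\big)=\theta\,\Ent_\bp(f).
\end{equation}

Next we compute $\E\Var_i(\varphi_T)$, by subtracting from~(\ref{Eq:Phi})
its average over $z_i$. If $i\in T$, this replaces $b_i$ by $b_i-\E b_i$. If
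$i\notin T$, it deletes the terms with $i\notin S$ and keeps the others. In
both cases the remaining terms are orthogonal. Summing over $T$ and using
Observation~\ref{Obs}, we get
\begin{align*}
\sum_T\E\Var_i(\varphi_T)
&=\big(\theta_i(1-s_i)+1-\theta_i\big)\sum_{S\ni i}\hat f(S)^2\\
&=\frac{1-s_i}{1-p_i}\,\sigma_i^2\Inf_i^\bp(f)
=4(1-s_i)\,p_i\Inf_i^\bp(f).
\end{align*}
Now apply Lemma~\ref{Lem:LSI} to each $\varphi_T$ and sum over $T$. As
$\sum_T\eta(\varphi_T^2)=\Ent_\br(f_J)$, the result is
\[
\sum_T\eta(\E\varphi_T^2)\le\E_J\Ent_\br(f_J)
+4\sum_i\Lambda(s_i)\,p_i\Inf_i^\bp(f).
\]
Together with~(\ref{Eq:Thin}), this proves~(\ref{Eq:StepEnt}).
\end{proof}

For small biases, a single application of the lemma with $r_i=1/2$ has
$\theta$ close to $1/2$, and so it doubles the main term. We avoid this by
passing through the intermediate biases
\[
\rho_k=2^{-2^k},\qquad k=0,1,2,\ldots
\]
The step from $\rho_{k+1}$ to $\rho_k$ accounts for $2^k$ of the total
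$\log(1/p)$, while its Shearer factor is within $\rho_k$ of $1$. The
resulting errors are summable, as the following computation shows.

\begin{lemma}\label{Lem:Sum}
Let $0<p\le1/2$ and $s_k=\max(p,\rho_{k+1})/\max(p,\rho_k)$. Then
\[
\sum_{k\ge0}\frac{\Lambda(s_k)}{1-\rho_k}\le\log\frac1p+4 .
\]
\end{lemma}

\begin{proof}
Let $\delta(s)=\Lambda(s)-\log(1/s)$, so that $\delta(1)=0$. For $s<1$ and
$t=s/(1-s)$,
\[
\delta(s)=\frac{t\log(1/t)}{1-t}-\log(1+t),
\]
where the value at $t=1$ is defined by continuity. This expression is
invariant under $t\mapsto1/t$. For $t\le1$ we have
$\ln(1/t)\le(1-t)/\sqrt t$ and $\log(1+t)\ge t$, and hence
$\delta(s)\le\sqrt t\log e-t$. It follows that
\[
\delta(s)\le\frac{(\log e)^2}4<0.53\quad\mbox{for all }s,\qquad
\delta(\rho_k)\le\frac{\log e}{\sqrt{2^{2^k}-1}} .
\]
The sum of the latter bounds over $k\ge3$ is less than $0.1$.

We have $\rho_k\le s_k\le1$ and $\prod_ks_k=2p$. Moreover,
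$s_k\in\{\rho_k,1\}$ for all but at most one $k$. Write
\[
\frac{\Lambda(s_k)}{1-\rho_k}=\log\frac1{s_k}
+\frac{\rho_k\log(1/s_k)}{1-\rho_k}+\frac{\delta(s_k)}{1-\rho_k}.
\]
The first terms sum to $\log(1/p)-1$. The second terms sum to at most
\[
\sum_{k\ge0}\frac{2^k}{2^{2^k}-1}=1+\frac23+\frac4{15}+\frac8{255}+\cdots<2.
\]
Separating $k\le2$ from $k\ge3$, we see that the third terms sum to at most
\[
0.53\Big(2+\frac43+\frac{16}{15}\Big)+\frac{256}{255}(0.53+0.1)<3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Restriction}]
Define $\bp^{(k)}$ by $p_i^{(k)}=\max(p_i,\rho_k)$, and let $J_k$ contain
each $i$ independently with probability $p_i/p_i^{(k)}$. Put
\[
e_k=\E\,\Ent_{\bp^{(k)}}(f_{J_k}),\qquad m_k=1-\max(p_*,\rho_k),\qquad
s_{i,k}=p_i^{(k+1)}/p_i^{(k)}.
\]
Then $e_0/m_0=2\,\E_J\Ent_{1/2}(f_J)$, and $e_k/m_k=\Ent_\bp(f)/(1-p_*)$ for
all large $k$.

Apply Lemma~\ref{Lem:Step} to $f_{J_{k+1}}$, raising the biases from
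$\bp^{(k+1)}$ to $\bp^{(k)}$. The intersection of $J_{k+1}$ with the
independent random set of that lemma has the law of $J_k$. The ratio
$(1-\max(p,\rho_k))/(1-\max(p,\rho_{k+1}))$ is nondecreasing in $p$, so
$\theta=m_k/m_{k+1}$. Also, by~(\ref{Eq:StepInf}),
\[
\E\big[p_i^{(k+1)}\Inf_i^{\bp^{(k+1)}}(f_{J_{k+1}})\big]=p_i\Inf_i^\bp(f).
\]
Averaging~(\ref{Eq:StepEnt}) over $J_{k+1}$ and dividing by $m_k$, we obtain
\[
\frac{e_{k+1}}{m_{k+1}}\le\frac{e_k}{m_k}
+4\sum_i\frac{\Lambda(s_{i,k})}{1-\rho_k}\,p_i\Inf_i^\bp(f).
\]
Here we used that $\Lambda(s_{i,k})=0$ unless $p_i<\rho_k$, in which case
$m_k=1-\rho_k$. Summing over $k$ and applying Lemma~\ref{Lem:Sum} to each
$p_i$ gives~(\ref{Eq:Restriction}).

By~(\ref{Eq:R}) and~(\ref{Eq:Restriction}),
\[
R(f)\le2\,\E_J\Ent_{1/2}(f_J)+\sum_i\sigma_i^2\Inf_i^\bp(f)
\Big(\frac{\eta(p_i)}{1-p_i}+\frac4{1-p_i}+\log\big(4(1-p_i)\big)\Big).
\]
For $p\le1/2$ we have $\eta(p)\le1-p$. The function $4/q+\log(4q)$ decreases
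on $[1/2,1]$, so it is at most $9$ there. This proves~(\ref{Eq:Reduced}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Taking $r_i=1/2$ in~(\ref{Eq:StepInf}), we get for any $\bp$
\begin{equation}\label{Eq:MeanInf}
\E_J\Inf_{1/2}(f_J)=2\sum_ip_i\Inf_i^\bp(f)\le L(f).
\end{equation}
When all the biases equal $p$, it follows that
$\E_J\Ent_{1/2}(f_J)\le2p\,C(f)\Inf_p(f)$. Substituting this
in~(\ref{Eq:Restriction}) gives the upper bound. The lower bound follows
from $R(f)\ge0$ and $4p(1-p)\le4p$.
\end{proof}

We turn to the tightness of the second order term. Define
\[
\gamma(p)=\sup_f\frac{\Ent_p(f)}{4p(1-p)\Inf_p(f)}\in(0,\infty],
\]
where $f$ ranges over the nonconstant Boolean functions of any number of
variables. Thus $\gamma(1/2)$ is the optimal constant in
Conjecture~\ref{Conj:FEI}.

\begin{proposition}\label{Prop:Tight}
For every $0<p\le1/2$,
\[
\log\frac1p+\frac{\gamma(1/2)}4-2\;\le\;\gamma(p)\;\le\;
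\log\frac1p+\gamma(1/2)+4 .
\]
\end{proposition}

\begin{proof}
The upper bound follows from Theorem~\ref{Thm:Main}, since
$C(f)\le\gamma(1/2)$. For the lower bound we simulate an almost uniform bit
by biased bits, at a bounded cost in the mean level. Put $q=1-p$ and
$\sigma^2=4pq$.

There is a set $E$ of positive integers with $\sum_{t\in E}pq^{t-1}=1/2$.
Indeed, go through $t=1,2,\ldots$ and include $t$ whenever the sum stays at
most $1/2$. Since $p\le q$, induction shows that the deficit after step $t$
is at most $q^t$. Define $g:\{0,1\}^m\to\{0,1\}$ by $g(x)=1$ if and only if
$x\ne0$ and the position of the first $1$ in $x$ belongs to $E$. Then
$\pi=\E_{\mu_p}[g]$ tends to $1/2$ as $m\to\infty$. Take $m$ large, and let
$h=(-1)^g$ and $v=\Var(h)=4\pi(1-\pi)$. Coordinate $t$ can affect $h$ only
if all earlier coordinates vanish, so
$L(h)\le\sigma^2\sum_tq^{t-1}\le4$.

Fix a nonconstant Boolean $f$ on $n$ variables, and consider
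$F=f(g(x^1),\ldots,g(x^n))$ on $n$ disjoint blocks, under $\mu_p$. We
compute its spectrum as in~\cite[Proposition~3.2]{OT}. Expand $f$ with
respect to $\mu_\pi$, and note that
$(\pi-g)/\sqrt{\pi(1-\pi)}=(h-\E h)/\sqrt v$. Hence a set with law
$\hat F^2$ is obtained by drawing $S$ with law $\hat f^2$, and then placing
in each block $i\in S$ an independent copy of a nonempty set $\mathcal T$
with law $\hat h(T)^2/v$. Writing $L_\pi$ and $R_\pi$ for quantities
computed under $\mu_\pi$, we get
\[
\Ent_p(F)=\Ent_\pi(f)+L_\pi(f)H(\mathcal T),\qquad
L(F)=L_\pi(f)\,\E|\mathcal T|,\qquad\E|\mathcal T|\le\frac4v .
\]
By Observation~\ref{Obs}, $\hat h(T)^2\le\sigma^{2|T|}$, and so
$H(\mathcal T)\ge\E|\mathcal T|\log(1/\sigma^2)+\log v$. Since
$\Ent_\pi(f)+L_\pi(f)\log v=R_\pi(f)\ge0$, we conclude that
\[
\gamma(p)\ge\frac{\Ent_p(F)}{L(F)}\ge\log\frac1{\sigma^2}
+\frac v4\cdot\frac{R_\pi(f)}{L_\pi(f)} .
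\]
As $m\to\infty$, the last term tends to $\Ent_{1/2}(f)/(4\Inf_{1/2}(f))$ by
continuity in $\pi$. It remains to take the supremum over $f$ and use
$\sigma^2\le4p$.
\end{proof}

\section{The FEI$^+$ Inequality and Read-Once Formulas}\label{sec:plus}

All constants implicit in $O(\cdot)$ are universal. Let $R_{\ge j}(f)$ be
the part of the last sum in~(\ref{Eq:R}) with $|S|\ge j$, and put
\[
\Delta(f)=L(f)-\Var(f),\qquad
M(f)=\sum_{|S|\ge2}|S|\hat f(S)^2=\sum_i\sigma_i^2\Var(D_if).
\]
Then $M(f)\le2\Delta(f)$, and Theorem~\ref{Thm:Plus} states that
$R_{\ge1}(f)\le O(C(f)+1)\Delta(f)$.

This follows directly from~(\ref{Eq:Reduced}) unless $\Delta(f)$ is small.
In that case we show that $f$ is close to a \emph{signed parity}, that is, a
function $\pm\prod_{i\in A}(-1)^{x_i}$, and apply~(\ref{Eq:Reduced}) to the
difference. We choose the parity as Shmalo~\cite[Lemma~2.2]{Shmalo} does for
the uniform measure.

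We need two elementary inequalities. The first follows from
$\ln(1/t)\le(1-t)/t$:
\begin{equation}\label{Eq:Om1}
\omega(t)\le3|t|(1-|t|)\qquad(|t|\le1).
\end{equation}
The second states that if $a,b,t\in[-1,1]$ and $|t|\le3\max(|a|,|b|)$, then
\begin{equation}\label{Eq:Om2}
\omega(t)\le9\big(\omega(a)+\omega(b)\big)+2(a^2+b^2).
\end{equation}
To see this, let $m=\max(|a|,|b|)$. If $|t|\ge m$, then
$\omega(t)\le9\omega(m)$. If $|t|<m$, then
$\omega(t)\le\omega(m)+m^2\log e$, because $x\log(e/x)$ increases on
$[0,1]$.

\begin{lemma}\label{Lem:Parity}
Let $v$ be Boolean with $C(v)\le C$, and let $\psi$ be a signed parity on a
set $A$. Then
\[
\Ent_{1/2}\Big(\frac{v-\psi}2\Big)\le
O(C+1)\Big(\Inf_{1/2}(v\psi)+|A|\,1_{\{|A|\ge2\}}\Big).
\]
\end{lemma}

\begin{proof}
All quantities in this proof refer to the uniform measure, and we omit the
subscript. Let $V=v\psi$ and $\beta=\Pr[V=-1]$. Multiplication by $\psi$
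permutes the Fourier coefficients up to sign. Hence
\[
\Ent\Big(\frac{v-\psi}2\Big)=\Ent\Big(\frac{1-V}2\Big)
=\omega(\beta)+\frac12\Var(V)+\frac14\sum_{S\ne\emptyset}\omega(\hat V(S)).
\]
The first two terms are $O(\Inf(V))$, by~(\ref{Eq:Om1}) and
$4\beta(1-\beta)=\Var(V)\le\Inf(V)$. It remains to bound the last sum.

If $|A|\ne1$, it suffices to note that the sum is at most
\[
\Ent(V)=\Ent(v)\le C\,\Inf(v)\le C(\Inf(V)+|A|).
\]

If $A=\{j\}$, let $V_0$ and $V_1$ be the restrictions of $V$ to $x_j=0$ and
$x_j=1$. Up to sign they are restrictions of $v$, so
$\Ent(V_b)\le C\,\Inf(V_b)$. Also $\Inf(V_0)+\Inf(V_1)\le2\Inf(V)$. For
$T\not\ni j$, the coefficients of $V$ at $T$ and $T\cup\{j\}$ are
$(\hat V_0(T)\pm\hat V_1(T))/2$. By~(\ref{Eq:Om2}), the total contribution
of these coefficients over all nonempty $T$ is at most
\[
\sum_{b=0}^1\big(18\,\Ent(V_b)+4\Var(V_b)\big)\le O(C+1)\Inf(V).
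\]
The one remaining term satisfies
$\omega(\hat V(\{j\}))\le3|\hat V(\{j\})|\le3\Inf_j(V)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Plus}]
Write $C=C(f)$, $\Delta=\Delta(f)$ and $\Inf_i=\Inf_i^\bp$, and let $J$ be
as in Theorem~\ref{Thm:Restriction}. If $\Delta\ge1$ then $L(f)\le2\Delta$,
and~(\ref{Eq:Reduced}) and~(\ref{Eq:MeanInf}) give
\[
R_{\ge1}(f)\le R(f)\le(2C+10)L(f)\le(4C+20)\Delta .
\]
So assume that $\Delta<1$. Then $L(f)\le2$.

\medskip\noindent\emph{The first level.} Since $D_if$ takes values in
$\{0,\pm1\}$, the number $d_i=|\E D_if|$ is at most $\Inf_i(f)$. Thus
\begin{equation}\label{Eq:VarD}
\Var(D_if)=\Inf_i(f)-d_i^2\ge
\max\big\{d_i(1-d_i),\;\Inf_i(f)(1-\Inf_i(f))\big\}.
\end{equation}
By~(\ref{Eq:Om1}), the singletons contribute at most $3M(f)\le6\Delta$ to
$R_{\ge1}(f)$ (compare~\cite[Lemma~4.1]{OT}). It remains to bound
$R_{\ge2}(f)$.

\medskip\noindent\emph{Approximation by a parity.} Let
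$A=\{i:\Inf_i(f)>1/2\}$. Then
\begin{equation}\label{Eq:A}
\sum_{i\in A}\sigma_i^2\le2L(f)\le4 .
\end{equation}
Let $\chi$ be a signed parity on $A$, with the sign chosen so that $F=f\chi$
has $\E F\ge0$. By~(\ref{Eq:VarD}),
\[
\Inf_i(F)=\min\{\Inf_i(f),1-\Inf_i(f)\}\le2\Var(D_if),
\]
and hence $L(F)\le2M(f)\le4\Delta$. The probability $\beta=\Pr[F=-1]$ is at
most $1/2$, so $2\beta\le\Var(F)\le L(F)$ and $\beta\le2\Delta$.

Define
\[
g=\frac{f-\chi}2=-\chi\cdot1_{\{F=-1\}} .
\]
Consider an edge of the cube in direction $i$. If $F$ changes along it, then
$(D_ig)^2=1/4$. If $i\in A$ and $F=-1$ at both endpoints, then $(D_ig)^2=1$.
In all other cases $D_ig=0$. Therefore
$\Inf_i(g)\le\Inf_i(F)/4+\beta\,1_{\{i\in A\}}$, and~(\ref{Eq:A}) gives
\begin{equation}\label{Eq:g}
M(g)\le L(g)\le9\Delta,\qquad M(\chi)\le2M(f)+8M(g)\le76\Delta .
\end{equation}
Since $f=\chi+2g$, we may apply~(\ref{Eq:Om2}) with $t=\E D_Sf$,
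$a=\E D_S\chi$ and $b=\E D_Sg$. Multiplying by $\sigma_S^2$ and summing over
$|S|\ge2$, we get
\begin{equation}\label{Eq:Split}
R_{\ge2}(f)\le9R_{\ge2}(\chi)+9R(g)+M(\chi)+M(g).
\end{equation}

\medskip\noindent\emph{The entropy of the parity.} We have
$(-1)^{x_i}=(1-2p_i)+\sigma_iu_{\{i\}}$ and $(1-2p_i)^2=1-\sigma_i^2$. So
$\hat\chi^2$ is the law of a random set $Z\subset A$ that contains each
$i\in A$ independently with probability $\sigma_i^2$. Using
$\eta(1-t)\le t\log e$, (\ref{Eq:A}) and~(\ref{Eq:g}), we obtain
\begin{align*}
R_{\ge2}(\chi)
&=\E\Big[1_{\{|Z|\ge2\}}\sum_{j\in A\setminus Z}
\log\frac1{1-\sigma_j^2}\Big]
=\sum_{j\in A}\eta(1-\sigma_j^2)\Pr\big[|Z\setminus\{j\}|\ge2\big]\\
&\le4\log e\cdot\Pr[|Z|\ge2]\le2\log e\cdot M(\chi)=O(\Delta).
\end{align*}

\medskip\noindent\emph{The entropy of the difference.} The function $\chi_J$
is a signed parity on $A\cap J$. Moreover, $f_J\chi_J=F_J$ and
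$C(f_J)\le C$. By Lemma~\ref{Lem:Parity},
\[
\E_J\Ent_{1/2}(g_J)\le O(C+1)\Big(\E_J\Inf_{1/2}(F_J)
+\E_J\big[|A\cap J|\,1_{\{|A\cap J|\ge2\}}\big]\Big).
\]
The first expectation on the right is at most $L(F)\le4\Delta$,
by~(\ref{Eq:MeanInf}). Since $2p_i\le\sigma_i^2$, we can couple $J$ and $Z$
so that $A\cap J\subset Z$. Hence the second expectation is at most
$\E[|Z|1_{\{|Z|\ge2\}}]=M(\chi)\le76\Delta$. Applying~(\ref{Eq:Reduced}) to
$g$ and using~(\ref{Eq:g}), we get $R(g)\le O(C+1)\Delta$.

Substituting these bounds in~(\ref{Eq:Split}) proves~(\ref{Eq:Plus}) with
$c=O(C+1)$. In particular, Conjecture~\ref{Conj:FEI} implies
Conjecture~\ref{Conj:Plus}. The converse is~\cite[Proposition~2.1]{OT}: the
empty set contributes $\eta(1-\Var(f))\le\Var(f)\log e$ to the entropy, so
for the uniform measure~(\ref{Eq:Plus}) implies
\begin{equation}\label{Eq:Back}
\Ent_{1/2}(f)\le\max(c,\log e)\cdot\Inf_{1/2}(f).
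\end{equation}
Hence the two conjectures are equivalent.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
The inequality $\Ent_{1/2}(f)\le C\,\Inf_{1/2}(f)$ is known with $C=8.937$
for halfspaces~\cite[Theorem~A]{Shmalo}, with a universal constant for
symmetric functions~\cite{OWZ}, and with $C=O(\log k)$ for functions of at
most $k$ variables (\cite{OWZ}; see also~\cite[Section~2]{KMS}). Each of the
three classes is closed under restrictions, so the same bounds hold for
$C(f)$. Parts~1 and~2 now follow from Theorems~\ref{Thm:Main}
and~\ref{Thm:Plus}.

For part~3 we use the composition theorem of O'Donnell and
Tan~\cite[Theorem~1 and Corollary~4.2]{OT}. It states that if every gate of
a read-once formula satisfies~(\ref{Eq:Plus}) with constant $c$ under all
product measures, then so does the function computed by the formula.
(Constant subformulas can first be removed by restricting gates.) Part~2
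supplies the hypothesis, and~(\ref{Eq:Back}) gives the last assertion.
\end{proof}

\section{Concluding Remarks}\label{sec:remarks}

\noindent\textbf{A converse to the restriction inequality.}
Inequality~(\ref{Eq:Reduced}) is tight for each individual function, up to a
factor of $2$ and an additive $O(L(f))$. The proof changes one coordinate at
a time, in the manner of~\cite{Han}.

\begin{claim}
In the setting of Theorem~\ref{Thm:Restriction},
\[
\E_J\Ent_{1/2}(f_J)-\tfrac32L(f)\;\le\;R(f)\;\le\;
2\,\E_J\Ent_{1/2}(f_J)+10L(f).
\]
\end{claim}

\begin{proof}
Only the left inequality needs a proof. The function $\omega'$ is locally
absolutely continuous, and $\omega''(t)=-4\log|t|-6\log e$. The positive
part of $\omega''$ has integral $8e^{-3/2}\log e<3$ over $\mathbb{R}$. For
$a\in\mathbb{R}$ and $0\le\lambda\le1$, the expression
$(1-\lambda)\omega(a)+\lambda\omega(a-1)-\omega(a-\lambda)$ is the integral
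of $\omega''$ against a tent function of height $\lambda(1-\lambda)$. It is
therefore at most $3\lambda(1-\lambda)$. Rescaling by means of
$\omega(dt)=d^2\omega(t)+t^2\omega(d)$, we get for all real $a,d$
\[
(1-\lambda)\omega(a)+\lambda\omega(a-d)-\omega(a-\lambda d)
\le\lambda(1-\lambda)\big(\omega(d)+3d^2\big).
\]
Take $\lambda=2p_k$. Then $\lambda+\lambda(1-\lambda)=\sigma_k^2$ and
$\lambda(1-\lambda)\le\sigma_k^2/2$, so
\begin{equation}\label{Eq:OneBit}
(1-2p_k)\omega(a)+2p_k\big(\omega(a-d)+\omega(d)\big)
\le\omega(a-2p_kd)+\sigma_k^2\omega(d)+\tfrac32\sigma_k^2d^2 .
\end{equation}

For $0\le k\le n$, let $\nu_{k,J}$ be the product measure under which $x_i$
has bias $p_i$ for $i\le k$, is uniform for $i\in J\setminus[k]$, and is $0$
otherwise. Put
\[
\Phi_k=\E_J\sum_{S\subset[k]}\;\sum_{T\subset J\setminus[k]}
\sigma_S^2\,\omega\big(\E_{\nu_{k,J}}[D_{S\cup T}f]\big).
\]
Then $\Phi_0=\E_J\Ent_{1/2}(f_J)$ and $\Phi_n=R(f)$. For $k\ge1$, fix
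$J\setminus[k]$, a set $S\subset[k-1]$ and a set $T\subset J\setminus[k]$.
Apply~(\ref{Eq:OneBit}) with
\[
a=\E_{\nu_{k,J}}\big[D_{S\cup T}f|_{x_k=0}\big],\qquad
d=\E_{\nu_{k,J}}\big[D_{S\cup T}D_kf\big].
\]
Multiply by $\sigma_S^2$, sum over $S$ and $T$, and average over
$J\setminus[k]$. The left hand side becomes $\Phi_{k-1}$, and the first two
terms on the right become $\Phi_k$. By Parseval's identity for $D_kf$ under
$\nu_{k,J}$, and since the average of $\nu_{k,J}$ over $J$ is $\mu_\bp$, the
last term becomes $\frac32\sigma_k^2\Inf_k^\bp(f)$. Summing over $k$ gives
$\Phi_0\le\Phi_n+\frac32L(f)$.
\end{proof}

\medskip

\noindent\textbf{The second order term.} To refute
Conjecture~\ref{Conj:FEI} by means of~(\ref{Eq:KMS}), one would need
functions and biases for which the ratio of $\Ent_p(f)/L(f)$ to $\log(1/p)$
is unbounded. By Theorem~\ref{Thm:Main}, an unbounded difference is already
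enough. If the conjecture is true, Proposition~\ref{Prop:Tight} confines
$\gamma(p)-\log(1/p)$ to a bounded interval. We do not know whether this
quantity converges as $p\to0$, or whether it can be expressed exactly in
terms of $\gamma(1/2)$.

\end{document}
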